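# Approximate controllability of measure driven heat equations with exponential memory: the role of plateaus

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the heat equation with a memory kernel that is a finite positive combination of nonincreasing exponentials. It is controlled from an open set that is not dense, and perturbed by a Lipschitz term $\delta(t,x,\zeta)\,dh(t)$ with $h$ nondecreasing. We prove that approximate controllability survives every perturbation whose Lipschitz constant is small in $L^1(dh)$ if and only if $h$ is constant on some interval. Without memory it survives for every $h$, with no smallness condition. For bounded Lipschitz constants, the plateau can shrink to a point. If $h'(t)=\exp(-|t-t_0|^{-\alpha})$, all such perturbations preserve approximate controllability when $\alpha>1$, whereas for $0<\alpha<1$ and nonzero memory an arbitrarily small linear one destroys it.

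**Mathematics Subject Classification:** 93B05, 45K05, 35B60, 35R12, 26A42.

## 1. Introduction

In a measure driven equation, part of the dynamics runs on the clock of a monotone function $h$. This clock may jump, stand still, or move on a set of measure zero. Controllability criteria for such equations usually see $h$ only through its total mass.

Extending work of Cao and Sun [2], Niang, Ly, Ndiaye and Diop [1] studied the system
$$
d\zeta=\Big[A(t)\zeta+\int_0^tB(t,s)\zeta(s)\,ds+\mathcal Vu\Big]dt+\delta(t,\zeta)\,dh(t),\qquad \zeta(0)+g(\zeta)=\zeta_0 .
$$
Their theorem transfers exact controllability from the linear part to the full system when the growth of $g$ and certain integrals against $dh$ are small. Their example is a heat equation with memory, driven by a step function whose jumps accumulate at the final time.

We study the following autonomous version of that example, in any dimension and with a localized control:
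$$
\begin{cases}
d\zeta=\Big[\Delta\zeta+\displaystyle\int_0^tG(t-s)\Delta\zeta(s)\,ds+1_\omega u\Big]dt+\delta(t,x,\zeta)\,dh(t),& t\in I=[0,a],\\
\zeta|_{\partial\Omega}=0,\qquad \zeta(0)+g(\zeta)=\zeta_0 .
\end{cases}\tag{1.1}
$$
Here $\Omega\subset\mathbb R^d$ is a smooth bounded connected open set, $\omega\subset\Omega$ is open and nonempty, and $h$ is nondecreasing and left-continuous. Throughout,
$$
G(t)=\sum_{j=1}^N\beta_je^{-\gamma_jt},\qquad \beta_j>0,\quad 0\le\gamma_1<\dots<\gamma_N, \tag{1.2}
$$
where $N=0$ means $G=0$.

The linear part of (1.1) is not exactly controllable, because its control operator is compact (Lemma 2.1). It is approximately controllable; see Barbu and Iannelli [3] and Halanay and Pandolfi [4]. Memory obstructs null controllability [4, 5], which moving controls can recover [6]; see [8] for a recent survey.

Without memory, approximate controllability survives Lipschitz perturbations when $h(t)=t$ [9]. Observability is known for bounded potentials [10, 12], and unique continuation for potentials in $L^1_tL^\infty_x$ [13].

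This suggests a question that we have not found in the literature: *for which $h$ does approximate controllability survive small measure driven perturbations?* The answer depends on where $dh$ is absent, and not on its mass. Suppose that $\omega$ is not dense in $\Omega$, and let $n\in L^1(dh)$ be the Lipschitz constant of $\delta$ in $\zeta$. Our main points are these.

1. If $G\ne0$, approximate controllability survives all perturbations with $\int n\,dh$ small if and only if $h$ has a *plateau*, that is, an interval of constancy. The plateau can be arbitrarily short and lie anywhere. If plateaus accumulate at $a$, no smallness is needed.
2. If $G=0$, it survives for every $h$ and every $n$. The homogeneous linear equation is even null controllable, although its potential is only a measure in time.
3. For $G\neq0$, bounded $n$ and $dh=\exp(-|t-t_0|^{-\alpha})\,dt$, the critical exponent is $\alpha=1$. We do not decide the critical case itself.

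The approximate controllability results allow nonlocal terms $g$ that have relatively compact range and are continuous under bounded pointwise convergence.

Several tools are borrowed. The reduction to a heat equation coupled with ordinary differential equations is MacCamy's device; compare [6]. The slowly decaying tail in Lemma 2.1 underlies [4, 5, 7]. Spectral splitting is a classical route to backward uniqueness [16], and our fixed point argument adapts [9]. Constructing a solution layer by layer and then reading off the potential goes back to Pliś and Cohen [14, §13.6]; see [15] for a recent counterexample for waves. The additional ingredients here are a uniqueness argument at points where $n\,dh$ is very thin, and a way to move the errors of the layer construction onto any measure of full support.

Section 2 contains the preliminaries, Section 3 the main results, and Section 4 examples.

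## 2. Preliminaries

Let $\mathbb X=L^2(\Omega)$, with norm $\|\cdot\|$. It is real, and is complexified when necessary. Let $\mu$ be the measure on $[0,a)$ with $\mu([s,t))=h(t)-h(s)$. A check denotes reflection under $t\mapsto a-t$, so that $\check\mu$ lives on $(0,a]$.

### 2.1. The resolvent operator

Let $\hat G$ be the Laplace transform of $G$, and write $1+\hat G=P/Q$ with $Q(z)=\prod_j(z+\gamma_j)$. On the real axis, $1+\hat G$ decreases away from its poles. Hence $P(z)=\prod_j(z+\eta_j)$ with $\gamma_1<\eta_1<\dots<\gamma_N<\eta_N$, and
$$
\frac{Q(z)}{P(z)}=1-\sum_j\frac{\kappa_j}{z+\eta_j},\qquad \kappa_j>0 .
$$
On $\mathbb X^{N+1}$ define, with the Dirichlet Laplacian,
$$
\mathcal A(p,v_1,\dots,v_N)=\Big(\Delta p+\sum_j\kappa_j(p-v_j),\ \eta_1(p-v_1),\dots,\eta_N(p-v_N)\Big).
$$
Then $\mathcal A=\mathcal A_0+M$, where $\mathcal A_0=\operatorname{diag}(\Delta,0,\dots,0)$ is self-adjoint and nonpositive and $M$ is a constant matrix. By the Dyson series, $e^{t\mathcal A}$ is holomorphic for $\operatorname{Re}t>0$, with norm at most $e^{|t|\|M\|}$.

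Let $\Pi$ denote the first component, and put $\iota f=(f,\dots,f)$. Eliminating the $v_j$ gives
$$
\Pi(z-\mathcal A)^{-1}(f,f_1,\dots,f_N)=\Big(\frac{zQ}{P}-\Delta\Big)^{-1}\Phi(z),\qquad \Phi(z)=f-\sum_j\frac{\kappa_jf_j}{z+\eta_j}. \tag{2.1}
$$
In particular $\Pi(z-\mathcal A)^{-1}\iota=(z-(1+\hat G)\Delta)^{-1}$. The resolvent operator of (1.1) is therefore
$$
\mathsf R(t)=\Pi e^{t\mathcal A}\iota=\rho(t,-\Delta),\qquad \hat\rho(z,\lambda)=\frac{Q(z)}{zQ(z)+\lambda P(z)} .
$$
It is self-adjoint and strongly continuous.

**Lemma 2.1.**

(a) If $G\ne0$, there is $c>0$ such that $|\rho(t,\theta^{-2})|\ge c\theta^2$ for all small $\theta>0$ and $\theta\le t\le a$.

(b) For every finite measure $\nu$ on $[0,t)$, the map $f\mapsto\int_{[0,t)}\mathsf R(t-s)f(s)\,d\nu(s)$ is compact from $L^2(\nu;\mathbb X)$ to $\mathbb X$.

**Proof.** For large $\lambda$, the function $\hat\rho$ has simple poles at $-\eta_j+O(\lambda^{-1})$, with residues $-\kappa_j\lambda^{-1}+O(\lambda^{-2})$. Its remaining pole is $-\lambda+O(1)$, and the residues sum to $1$. Thus, uniformly on $I$,
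$$
\rho(t,\lambda)=-\lambda^{-1}\sum_j\kappa_je^{-\eta_jt}+O(\lambda^{-2})+O(e^{-\lambda t}).
$$
This gives (a). It also shows that $\sup_{\lambda\ge\lambda_0}|\rho(t-s,\lambda)|\to0$ boundedly for $s<t$ as $\lambda_0\to\infty$. So the map in (b) is the norm limit of its finite rank spectral truncations. ∎

### 2.2. Estimates in the whole space

A distribution on $(-\infty,a)\times\mathbb R^d$ is *causal* if it vanishes for $t<0$. On causal distributions put
$$
L=\partial_t-(1+G*)\Delta=\partial_t-P(\partial_t)Q(\partial_t)^{-1}\Delta ,
$$
where inverses are causal convolutions in time.

Define $\mathsf R_0(t)$ on bounded Borel functions by the same Dyson series as $\mathsf R(t)$, using the heat semigroup of $\mathbb R^d$. Set $\mathsf R_0(t)=0$ for $t<0$. Then $L(\mathsf R_0f)=\mathrm D_0\otimes f$, where $\mathrm D_0$ is the Dirac mass at $t=0$. For a measure $\sigma$ on $(0,a]$, the function
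$$
\mathsf R_0*(F\sigma)(t)=\int_{(0,t)}\mathsf R_0(t-s)F(s)\,d\sigma(s)
$$
solves $Lr=F\sigma$. We omit $\sigma$ when it is Lebesgue measure.

**Lemma 2.2.** Let $0<t\le a$ and $i\in\{0,1\}$.

(a) We have $\|\nabla^i\mathsf R_0(t)f\|_\infty\le Ct^{-i/2}\|f\|_\infty$ and $\mathsf R_0(t)\cos(x_1/\theta)=\rho(t,\theta^{-2})\cos(x_1/\theta)$.

(b) If $f$ vanishes on the ball $B(x,\ell)$, then
$$|\nabla^i\mathsf R_0(t)f(x)|\le C\ell^{-i}e^{-\ell^2/(8t)}\|f\|_\infty .$$
Moreover, $t\mapsto\nabla^i\mathsf R_0(t)f(x)$ is Lipschitz on $(-\infty,a]$ with constant $C\ell^{-d-i-2}\|f\|_{L^1}$.

(c) If $\psi$ vanishes on $B(x,\ell)$ and $|\nabla^j\psi|\le C_j\ell^{-j}$ for all $j$, then for every $j$
$$
|\nabla^i\mathsf R_0(t)[\psi\cos(x_1/\theta)](x)|\le C_j'\,\ell^{-i}(\theta/\ell)^j .
$$

**Proof.** Each entry of the integrand in the Dyson series is a linear combination of operators $e^{s\Delta}$ with $0\le s\le t$. Hence
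$$\mathsf R_0(t)=\int_{[0,t]}e^{s\Delta}\,d\mathfrak m_t(s),$$
where the signed measures $\mathfrak m_t$ have uniformly bounded variation. The same holds for all entries of $e^{t\mathcal A}$. Together with
$$\mathsf R_0(t)=e^{t\Delta}+\int_0^te^{(t-s)\Delta}\Pi Me^{s\mathcal A}\iota\,ds,$$
this gives (a).

The heat kernel $\Gamma_s$ satisfies
$$
\int_{|y|\ge\ell}|\nabla^j\Gamma_s|\,dy\le C_j\ell^{-j}e^{-\ell^2/(8s)},\qquad \sup_{|y|\ge \ell}|\nabla^j\Gamma_s|\le C_j\ell^{-d-j}.
$$
These bounds give (b), because $\partial_t\mathsf R_0f=(1+G*)\Delta\mathsf R_0f$ near $x$, also across $t=0$. For (c), integrate by parts $j$ times in $y_1$ and use the first bound. ∎

### 2.3. Mild solutions and the adjoint equation

**Definition 2.3.** A regulated function $\zeta:I\to\mathbb X$ is a *mild solution* of (1.1) if
$$
\zeta(t)=\mathsf R(t)(\zeta_0-g(\zeta))+\int_0^t\mathsf R(t-s)1_\omega u(s)\,ds+\int_{[0,t)}\mathsf R(t-s)\delta(s,\cdot,\zeta(s))\,d\mu(s).
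$$
The system is *approximately controllable* if for all $\zeta_0,\zeta_1\in\mathbb X$ and $\varepsilon>0$ there are $u\in L^2(I;\mathbb X)$ and a mild solution with $\|\zeta(a)+g(\zeta)-\zeta_1\|<\varepsilon$.

Let $V$ be a Borel function with $|V(t,x)|\le n(t)$, where $n\in L^1(\mu)$, and put $\nu=n\mu$. The adjoint equation, in reversed time, is
$$
p(t)=\mathsf R(t)\varphi+\int_{(0,t)}\mathsf R(t-s)\check V(s)p(s)\,d\check\mu(s). \tag{2.2}
$$

**Lemma 2.4.** Let $g=0$ and $\delta=V\zeta+f$ with $f\in L^1(\mu;\mathbb X)$. Then (1.1) and (2.2) have unique bounded solutions, which are regulated and left-continuous. If $\zeta^u$ is the solution with control $u$, then
$$
\langle\zeta^u(a)-\zeta^0(a),\varphi\rangle=\int_0^a\langle u(s),1_\omega p(a-s)\rangle\,ds. \tag{2.3}
$$
Hence this system is approximately controllable if and only if $p=0$ on $I\times\omega$ implies $\varphi=0$.

**Proof.** The strict simplex $\{s_1<\dots<s_k\}$ has $\nu^{\otimes k}$-measure at most $\nu(I)^k/k!$, even when $\nu$ has atoms. So Picard iteration gives existence and uniqueness. It also gives Gronwall's inequality for bounded nonnegative functions:
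$$
e\le e_0+C\int_{[0,\cdot)}e\,d\nu\quad\Longrightarrow\quad e\le e_0+Ce^{C\nu(I)}\int e_0\,d\nu. \tag{2.4}
$$
One-sided limits and left-continuity follow from dominated convergence.

The Picard series gives $\zeta^u(a)-\zeta^0(a)=\int_0^aU(s)1_\omega u(s)\,ds$, where
$$
U(s)=\sum_{k\ge0}\int_{s<s_1<\dots<s_k<a}\mathsf R(a-s_k)V(s_k)\cdots V(s_1)\mathsf R(s_1-s)\,d\mu^{\otimes k}.
$$
The series for $U(s)^*\varphi$ is the Picard series of $p(a-s)$. This proves (2.3). ∎

We shall use two published theorems.

**Theorem 2.5** (Fursikov–Imanuvilov [10]; see [11, Lemma 1.3]). There are a positive $\Lambda\in C^2(\overline\Omega)$ and constants $\tau_0\ge1$ and $C$, depending only on $\Omega$ and $\omega$, with the following property. For an interval $J=(t_1,t_2)$ of length at most $1$, put
$$
\tau(t)=\tau_0\Big(\frac1{t-t_1}+\frac1{t_2-t}\Big),\qquad \|f\|_t=\|e^{-\tau(t)\Lambda}f\|.
$$
Every Dirichlet solution $q\in C(\overline J;\mathbb X)$ of $\partial_tq-\Delta q=f\in L^2(J;\mathbb X)$ satisfies
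$$
\int_J\big(\tau^{-1}\|\partial_tq\|_t^2+\tau^3\|q\|_t^2\big)dt\le C\int_J\big(\|f\|_t^2+\tau^3\|1_\omega q\|_t^2\big)dt .
$$

Since $|\tau'|\le\tau^2$, differentiating $\tau\|q\|_t^2$ shows that the right side also bounds $\sup_J\tau\|q\|_t^2$, up to a constant independent of $J$.

**Theorem 2.6** (Kakutani–Fan–Glicksberg [17]). A multivalued self-map of a nonempty compact convex subset of a locally convex Hausdorff space has a fixed point if it has closed graph and nonempty convex values.

## 3. Main results

We use the following hypotheses.

**(H1)** The function $\delta:I\times\Omega\times\mathbb R\to\mathbb R$ is Borel, $\delta(\cdot,\cdot,0)\in L^1(\mu;\mathbb X)$, and
$$|\delta(t,x,y)-\delta(t,x,y')|\le n(t)|y-y'|$$
for some $n\in L^1(\mu)$. We put $\nu=n\mu$.

**(H2)** The map $g$, from regulated functions to $\mathbb X$, has relatively compact range. Moreover $g(\zeta_k)\to g(\zeta)$ whenever $\zeta_k\to\zeta$ pointwise and boundedly on $I$.

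Call $t_0\in I$ a *flat point* of $\nu$ if there are nonempty open intervals $J_k\subset(0,a)$, with both endpoints tending to $t_0$, such that
$$
|J_k|\log\nu(J_k)\longrightarrow-\infty\qquad(\log0=-\infty).
$$
Every point in the closure of the union of the plateaus of $h$ is flat.

**Theorem 3.1.** Assume (1.2), (H1) and (H2). System (1.1) is approximately controllable in each of the following cases:

(i) $\nu$ has a flat point $t_0$, and $\nu(\{t\})<1$ for $t_0\le t<a$;

(ii) $G=0$.

In case (ii), if $\delta=V\zeta$ and $g=0$, every initial state can also be steered exactly to zero.

**Proof.** In Steps 1–4, let $|V|\le n$ and let $p$ solve (2.2). Then $p=\Pi Y$, where
$$
Y(t)=e^{t\mathcal A}\iota\varphi+\int_{(0,t)}e^{(t-s)\mathcal A}\iota\check V(s)p(s)\,d\check\mu(s).
$$
The function $Y$ is left-continuous, and $Y(t+)=Y(t)+\check\mu(\{t\})\,\iota\check V(t)p(t)$. The first component of this relation is $p(t+)=(1+\check\mu(\{t\})\check V(t))p(t)$. Consequently
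$$
Y(t+)=0\ \text{ and }\ \check\nu(\{t\})<1\quad\Longrightarrow\quad Y(t)=0. \tag{3.1}
$$

**Step 1: If $Y(s_0)=0$ and $\check\nu(\{t\})<1$ for $t<s_0$, then $\varphi=0$.**

Let $t_1$ be the infimum of the zeros of $Y$. By (3.1), $Y(t_1)=0$. Suppose that $t_1>0$.

The function $Y$ solves the equation with generator $\mathcal A_0$ and source $MY\,dt+\iota\check Vp\,d\check\mu$. This source is bounded by $\|Y\|\,d\tilde\nu$, where $\tilde\nu=C(dt+\check\nu)$. Choose $s<t_1$ with $\tilde\nu([s,t_1))\le\frac12$.

Let $\mathsf E_\kappa$ be the spectral projection of $-\mathcal A_0$ on $[0,\kappa]$. Solve for the low frequencies backward from $t_1$, and for the high frequencies forward from $s$. For $s\le t\le t_1$ this gives
$$
\|\mathsf E_\kappa Y(t)\|\le\int_{[t,t_1)}e^{\kappa(r-t)}\|Y(r)\|\,d\tilde\nu(r),
$$
$$
\|(1-\mathsf E_\kappa)Y(t)\|\le e^{\kappa(s-t)}\|(1-\mathsf E_\kappa)Y(s)\|+\int_{[s,t)}e^{\kappa(r-t)}\|Y(r)\|\,d\tilde\nu(r).
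$$
Thus $\Sigma=\sup_{[s,t_1]}e^{\kappa(t-s)}\|Y(t)\|$ satisfies $\Sigma\le\|(1-\mathsf E_\kappa)Y(s)\|+\Sigma/2$. Since $\|Y(s)\|\le\Sigma$, letting $\kappa\to\infty$ gives $Y(s)=0$, a contradiction. So $t_1=0$ and $\varphi=0$.

**Step 2: If $\Pi e^{t\mathcal A}Y_*=0$ on $\omega$ for all $t>0$, then $Y_*=0$.**

Write $Y_*=(f,f_1,\dots,f_N)$. The function in (2.1) is meromorphic on $\mathbb C\setminus\{-\eta_1,\dots,-\eta_N\}$. Its restriction to $\omega$ vanishes for large real $z$, hence identically.

Let $\lambda$ be a Dirichlet eigenvalue, with eigenprojection $\mathsf P_\lambda$. No root of $zQ+\lambda P$ equals $-\eta_j$, because $\eta_jQ(-\eta_j)\ne0$. Near each root, the other eigenspaces contribute a holomorphic function to (2.1). Therefore the rational function
$$
\frac{P(z)\,\mathsf P_\lambda\Phi(z)|_\omega}{zQ(z)+\lambda P(z)}
$$
has no poles. Its numerator has degree at most $N$ and its denominator has degree $N+1$, so it is zero.

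It follows that $\mathsf P_\lambda f$ and all $\mathsf P_\lambda f_j$ vanish on $\omega$. Eigenfunctions are analytic, so they vanish on $\Omega$. As $\lambda$ is arbitrary, $Y_*=0$.

**Step 3: In case (i), $p=0$ on $I\times\omega$ implies $\varphi=0$.**

The point $s_0=a-t_0$ is flat for $\check\nu$. Let $J_k=(s_k,s_k+r_k)$ be corresponding intervals. Along a subsequence, $Y_k=Y(s_k+)$ converges to a vector $Y_*$, equal to $Y(s_0)$ or $Y(s_0+)$. Duhamel's formula on $J_k$ gives
$$
\|1_\omega\Pi e^{t\mathcal A}Y_k\|\le C\check\nu(J_k),\qquad 0<t\le r_k .
$$
Fix $\phi\in L^2(\omega)$ and put $H_k(z)=\langle\Pi e^{\mathcal A/(1+z)}Y_k,\phi\rangle$. These holomorphic functions satisfy $|H_k|\le C$ for $\operatorname{Re}z\ge0$, and $|H_k|\le C\check\nu(J_k)$ on $[1/r_k,\infty)$.

Apply the three lines theorem to $w\mapsto H_k(r_k^{-1}\sin w)$ on the strip $0\le\operatorname{Re}w\le\pi/2$. For fixed $z>0$ and large $k$, it gives
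$$
|H_k(z)|\le C\exp\Big(\frac2\pi\arcsin(r_kz)\,\log\check\nu(J_k)\Big)\longrightarrow0 .
$$
Hence $\Pi e^{t\mathcal A}Y_*=0$ on $\omega$ for $0<t<1$, and by analyticity for all $t>0$. Step 2 gives $Y_*=0$. Then $Y(s_0)=0$ by (3.1), and $\varphi=0$ by Step 1.

**Step 4: Observability in case (ii).**

Take $J=(t_1,t_2)\subset(0,a)$ as in Theorem 2.5, and put
$$
\Sigma=\sup_J\tau(t)^{1/2}\|p(t)\|_t<\infty,\qquad \epsilon_J=\int_J\tau^{1/2}\,d\check\nu .
$$
We have $\tau\ge4$, and $1/\tau$ is $1$-Lipschitz. So $s\in J$ and $0\le t-s\le\tau(s)^{-2}$ imply $t\in J$ and $|\tau(t)-\tau(s)|\le2$. For such $s$ and $t$, the Gaussian bound for the Dirichlet heat kernel gives
$$
\|e^{(t-s)\Delta}f\|_t\le C\|f\|_s. \tag{3.2}
$$
Split $p=p_1+q$ on $J$, where
$$
p_1(t)=\int_{(t_1,t)}\big(1-\tau(s)^2(t-s)\big)_+\,e^{(t-s)\Delta}\check V(s)p(s)\,d\check\mu(s).
$$
Then $q$ is continuous and solves the heat equation with source
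$$
f(t)=\int_J\tau(s)^2\,1_{\{0<t-s<\tau(s)^{-2}\}}\,e^{(t-s)\Delta}\check V(s)p(s)\,d\check\mu(s).
$$
The indicator has $L^2(dt)$-norm $\tau(s)^{-1}$. Thus (3.2) and Minkowski's inequality give
$$
\Big(\int_J\|f\|_t^2\,dt\Big)^{1/2}+\Big(\int_J\tau^3\|p_1\|_t^2\,dt\Big)^{1/2}+\sup_J\tau^{1/2}\|p_1\|_t\le C\epsilon_J\Sigma .
$$
Apply Theorem 2.5 to $q$. To justify this, first restrict $s$ in the definition of $f$ to compact subintervals of $J$. The resulting sources are in $L^2$ and obey the same bound, and the corresponding solutions converge uniformly to $q$. We obtain
$$
\Sigma\le C\epsilon_J\Sigma+C\|p\|_{L^2(J\times\omega)},
$$
with $C$ independent of $J$.

Choose $b\in(0,a/2)$ with $\check\nu((0,2b))<1$. For $J=(t_1,t_1+T)$ with $T<\min(b,1)$, Fubini's theorem gives
$$\int_0^b\epsilon_J\,dt_1\le4(\tau_0T)^{1/2}\nu(I).$$
For small $T$ we can therefore choose $J\subset(0,2b)$ with $C\epsilon_J\le\frac12$. At its midpoint $s_0$,
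$$
\|p(s_0)\|\le C'\|p\|_{L^2(I\times\omega)}.
$$
By Step 1, $p=0$ on $I\times\omega$ implies $\varphi=0$.

Since there is no memory, (2.4) also gives $\|p(a)\|\le C''\|p\|_{L^2(I\times\omega)}$. By (2.3) and duality, the range of $U(0)$ is reachable from zero. For $\delta=V\zeta$ the uncontrolled final state is $U(0)(1+\mu(\{0\})V(0))\zeta_0$. This proves null controllability.

**Step 5: The nonlinear system.**

Fix $\zeta_0$, $\zeta_1$ and $\varepsilon$. Let $\mathcal K$ be the product of the unit ball of $L^\infty(\nu\otimes dx)$, with its weak-star topology, and the closed convex hull of the range of $g$. It is compact, convex and metrizable.

For $(v,y)\in\mathcal K$, let $\zeta^{v,y,u}$ be the solution with control $u$, initial state $\zeta_0-y$ and perturbation $nv\zeta+\delta(\cdot,\cdot,0)$. Suppose that $(v_k,y_k)\to(v,y)$ in $\mathcal K$ and $u_k\to u$ in $L^2$. By Lemma 2.1(b),
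$$
\int_{[0,t)}\mathsf R(t-s)(v_k-v)\zeta^{v,y,u}\,d\nu\longrightarrow0
$$
for every $t$, boundedly. By (2.4), $\zeta^{v_k,y_k,u_k}\to\zeta^{v,y,u}$ pointwise and boundedly.

By Lemma 2.4 and Steps 3–4, each $(v,y)$ admits a control with
$$
\|\zeta^{v,y,u}(a)+y-\zeta_1\|<\varepsilon. \tag{3.3}
$$
The same control works near $(v,y)$, and (3.3) is convex in $u$. A finite partition of unity therefore yields a continuous choice $u(v,y)$ satisfying (3.3).

With $\zeta=\zeta^{v,y,u(v,y)}$, define
$$
\Psi(v,y)=\big\{(v',g(\zeta))\in\mathcal K:\ v'\zeta=n^{-1}[\delta(\cdot,\cdot,\zeta)-\delta(\cdot,\cdot,0)]\quad \nu\otimes dx\text{-a.e.}\big\}.
$$
The values are convex, and they are nonempty by (H1). The graph is closed: along convergent sequences $g(\zeta)$ converges by (H2), the right side of the identity converges strongly in $L^2(\nu\otimes dx)$, and the left side converges weakly.

Theorem 2.6 gives a fixed point. Its trajectory is a mild solution of (1.1), and it satisfies (3.3) with $y=g(\zeta)$. ∎

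We now turn to the converse.

**Theorem 3.2.** Assume (1.2) with $G\ne0$. Suppose that $\omega$ is not dense in $\Omega$ and that $h$ is strictly increasing. For every $\varepsilon>0$ there is a real Borel function $V$, with $|V(t,x)|\le n(t)$ and $\int n\,d\mu<\varepsilon$, having the following property. For $\delta=V\zeta$ and $g=0$, the states reachable from any given $\zeta_0$ lie in a closed affine subspace of infinite codimension.

One can also have $|V|\le\varepsilon$ if, for some $c>0$, either

(a) $h(t)-h(s)\ge c(t-s)^m$ for all $s<t$ and some $m$, or

(b) $\mu\ge c\exp(-|t-t_0|^{-\alpha})\,dt$ for some $t_0\in I$ and $0<\alpha<1$.

**Proof.** Fix a ball $B$ with closure in $\Omega\setminus\overline\omega$. After a translation, $B=B(0,R)$. We construct a small potential supported in $I\times\overline B$ and a solution of (2.2), also supported there, with $\varphi\ne0$.

**Step 1: Parameters.**

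In case (a) we may take $m\ge2$ to be an integer. Otherwise put $m=2$. Set $K=m+4$ and
$$
\theta_k=\exp\Big(-\big(1+\tfrac1{4K}\big)^k\Big),\qquad \epsilon_k=\theta_k^{2K},\qquad\text{so that}\quad \epsilon_{k+1}=\epsilon_k\theta_k^{1/2}.
$$
Put $R_k=R(1-1/k)$ and $\ell_k=(R_{k+1}-R_k)/10$, and define
$$
S_k^j=\{x:\ \big||x|-R_k\big|\le j\ell_k\},\qquad O_k=\mathbb R^d\setminus S_k^5,
$$
$$
\mathcal G_k=\{(t,x):\ \theta_k\le t\le a,\ x\in S_k^2,\ |\cos(x_1/\theta_k)|\ge\theta_k\}.
$$
The shells $S_k^4$ are disjoint, and $S_j^2\subset O_k$ for $j\ne k$.

We use only indices $k\ge k_0$, with $k_0$ large. Write $X\lesssim X'$ if $X\le C(\log(1/\theta_k))^CX'$, with $C$ independent of $k$ and $k_0$. In particular $\ell_k^{-1}\lesssim1$.

**Step 2: Moving a source onto the measure $\check\mu$.**

*Claim.* Let $E$ be Borel, supported in $I\times S_k^1$, with $|E|\le1$. There are a Borel function $F$, piecewise constant in $t$ and zero outside $\mathcal G_k$, and a causal Borel function $r$, left-continuous with values in $L^2_{\rm loc}$, such that
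$$
Lr=F\check\mu-E,\qquad \int\sup_x|F|\,d\check\mu\lesssim1,\qquad |r|\lesssim1,\qquad |r|+|\nabla r|\lesssim\theta_k\ \text{ on }I\times O_k. \tag{3.4}
$$
In cases (a) and (b), also $|F|\lesssim\theta_k^{-m}$.

The following argument needs only that $E$ is supported in $I\times S_k^2$. Divide $(0,a]$ into cells $J=(s,s']$ with lengths in $[\theta_k/2,\theta_k]$. Each has $\check\mu(J)>0$, because $h$ is strictly increasing.

Let $\tilde E$ be $E$ set to zero on the cells meeting $(0,\theta_k)$ and wherever $|\cos(x_1/\theta_k)|<\theta_k$. Then $\|E-\tilde E\|_{L^1(I\times\mathbb R^d)}\le C\theta_k$. Define
$$
F(t,x)=\frac1{\check\mu(J)}\int_J\tilde E(s,x)\,ds\quad(t\in J),\qquad r=\mathsf R_0*(F\check\mu-E).
$$
We have $\int\sup_x|F|\,d\check\mu\le a$, so $|r|\le C$ by Lemma 2.2(a). On $O_k$,
$$
r(t)=\mathsf R_0*(\tilde E-E)(t)+\sum_J\frac1{\check\mu(J)}\int_J\int_J[\mathsf R_0(t-s')-\mathsf R_0(t-s)]\tilde E(s)\,ds\,d\check\mu(s').
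$$
By the Lipschitz estimate in Lemma 2.2(b), both terms and their gradients are $\lesssim\theta_k$. This proves (3.4). In case (a), $|F|\le C\theta_k^{-m}$.

**Step 3: The bound on $F$ in case (b).**

We first move the source away from $s_0=a-t_0$. Fix $b\in(1,1/\alpha)$ and put $T=(\log(1/\theta_k))^{-b}$. For large $k$,
$$
T^{-1}\lesssim1,\qquad \theta_k\le T/2,\qquad e^{-\ell_k^2/(24T)}\le\theta_k,\qquad e^{-(T/2)^{-\alpha}}\ge\theta_k. \tag{3.5}
$$
Let $E^0=E\,1_{\{|t-s_0|<T\}}$ and $w=\mathsf R_0*E^0$. Choose a smooth $\vartheta(t)$ equal to $1$ for $t\le s_0+T$ and to $0$ for $t\ge s_0+2T$, with $|\vartheta^{(j)}|\le C_jT^{-j}$.

Write $P,Q$ for $P(\partial_t),Q(\partial_t)$, and put $\tilde w=Q(\vartheta Q^{-1}w)$. Since $LQ=\partial_tQ-P\Delta$ and $\Delta Q^{-1}w=P^{-1}(\partial_tw-E^0)$, we have
$$
L\tilde w=E^0-E^1,\qquad E^1=[P,\vartheta]P^{-1}(\partial_tw-E^0)-[\partial_tQ,\vartheta]Q^{-1}w .
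$$
The source $E^1$ vanishes unless $s_0+T\le t\le s_0+2T$. The two commutators have orders at most $N-1$ and $N$. For $j\le N$, the operators $\partial_t^jP^{-1}$ and $\partial_t^jQ^{-1}$ are causal convolutions with measures that are finite on $I$. Hence, for each $x$,
$$
|\tilde w(t,x)|+|E^1(t,x)|\lesssim\sup_{s\le \min(a,s_0+2T)}\big(|w(s,x)|+|E^0(s,x)|\big),
$$
and $\nabla\tilde w$ is bounded in the same way by $\nabla w$.

In particular $|\tilde w|+|E^1|\lesssim1$. In this range of $s$, the function $w$ involves only $\mathsf R_0(t)$ with $t\le3T$. Lemma 2.2(b) and (3.5) therefore give
$$
|\tilde w|+|\nabla\tilde w|+|E^1|\lesssim\theta_k\quad\text{for }x\notin S_k^2 .
$$
Apply the argument of Step 2 to $E'=E-E^0+1_{S_k^2}E^1$, which satisfies $|E'|\lesssim1$, and call the result $F,r'$. Then $F$ and
$$
r=r'-\tilde w-\mathsf R_0*\big(1_{\mathbb R^d\setminus S_k^2}E^1\big)
$$
satisfy (3.4), the last term being estimated by Lemma 2.2(a).

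Since $E'=0$ for $|t-s_0|<T$, every cell on which $F\ne0$ lies in $\{|t-s_0|\ge T/2\}$. By (3.5), such a cell has measure at least $c\theta_k^2/2$. So $|F|\lesssim\theta_k^{-2}$, and the claim is proved.

**Step 4: The iteration.**

Choose smooth cutoffs $\chi_k,\psi_k$, with values in $[0,1]$ and $j$-th derivatives $O(\ell_k^{-j})$, such that:

- $\chi_k=1$ for $|x|\le R_k-\ell_k$, and $\chi_k=0$ for $|x|\ge R_k+\ell_k$;
- $\psi_k=1$ on $S_k^3$, and $\psi_k$ is supported in $S_k^4$.

Put $\varphi_k=\theta_k^K\psi_k\cos(x_1/\theta_k)$ and $E_{k_0}=0$.

Suppose that $E_k$ is supported in $I\times S_k^1$ and $|E_k|\le\epsilon_k$. Apply the claim to $E_k/\epsilon_k$ and multiply by $\epsilon_k$, obtaining $F_k$ and $r_k$. Define
$$
q_k=\mathsf R_0(\cdot)\varphi_k+r_k,\qquad E_{k+1}=-(1+G*)\big(2\nabla\chi_{k+1}\cdot\nabla q_k+q_k\Delta\chi_{k+1}\big).
$$
By (3.4) and Lemma 2.2(c) with $j=K+1$, we have $|q_k|+|\nabla q_k|\lesssim\epsilon_k\theta_k$ on $I\times O_k$. For large $k_0$ it follows that
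$$
|q_k|\le\epsilon_{k+1}\ \text{ on }I\times O_k,\qquad |E_{k+1}|\le\epsilon_{k+1}. \tag{3.6}
$$
As $E_{k+1}$ is supported in $I\times S^1_{k+1}$, the induction continues.

Since $\chi_{k+1}=1$ on $S_k^4$,
$$
L(\chi_{k+1}q_k)=\mathrm D_0\otimes\varphi_k+F_k\check\mu-E_k+E_{k+1}.
$$
The series $p=\sum_k\chi_{k+1}q_k$ converges uniformly, and the errors telescope:
$$
Lp=\mathrm D_0\otimes\varphi+F\check\mu,\qquad \varphi=\sum_k\varphi_k\ne0,\qquad F=\sum_kF_k .
$$
The function $p$ is supported in $I\times\overline B$, so we may test this equation against Dirichlet eigenfunctions. Uniqueness for the resulting scalar Volterra equations, together with left-continuity, gives
$$
p(t)=\mathsf R(t)\varphi+\int_{(0,t)}\mathsf R(t-s)F(s)\,d\check\mu(s),\qquad t\in I. \tag{3.7}
$$

**Step 5: The potential.**

On $S_k^2$ we have $p=\chi_kq_{k-1}+q_k+\sum_{j>k}q_j$, with $q_{k_0-1}=0$. Use (3.4), (3.6), and Lemma 2.2(a),(c) with $\psi=\psi_k-1$. They give
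$$
\big|p-\theta_k^K\rho(t,\theta_k^{-2})\cos(x_1/\theta_k)\big|\lesssim\theta_k^{2K}\quad\text{on }I\times S_k^2 .
$$
Since $G\ne0$ and $K>3$, Lemma 2.1(a) now yields
$$
|p|\ge c'\theta_k^{K+3}\quad\text{on }\mathcal G_k .
$$
Define $\check V=F_k/p$ on each $\mathcal G_k$, and $\check V=0$ elsewhere. Then $F=\check Vp$, so (3.7) is the adjoint equation (2.2).

We have $|\check V|\le\sum_kn_k$, where $n_k(t)=\sup_x|F_k(t,x)|/(c'\theta_k^{K+3})$. By the claim,
$$
\int n_k\,d\check\mu\lesssim\theta_k^{K-3},\qquad\text{and}\qquad n_k\lesssim\theta_k^{K-3-m}=\theta_k\ \text{ in cases (a) and (b)}.
$$
The sums of these bounds over $k\ge k_0$ tend to zero as $k_0\to\infty$. This gives the required smallness.

Finally, carry out the construction in infinitely many balls with disjoint closures in $\Omega\setminus\overline\omega$, with tolerances $2^{-i}\varepsilon$, $i\ge1$, and add the potentials. Each of the functions $p$ still solves (2.2) and vanishes on $I\times\omega$. By (2.3), $\zeta^u(a)-\zeta^0(a)$ is orthogonal to all the corresponding $\varphi$, for every control $u$. These $\varphi$ are nonzero and have disjoint supports. ∎

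**Corollary 3.3.** Assume (1.2), and suppose that $\omega$ is not dense in $\Omega$. The following are equivalent.

1. Either $G=0$ or $h$ has a plateau.
2. System (1.1) is approximately controllable whenever (H1) and (H2) hold and all atoms of $\nu$ have mass less than $1$.
3. For some $\varepsilon>0$, it is approximately controllable whenever $g=0$, $\delta=V\zeta$, $|V|\le n$ and $\int n\,d\mu<\varepsilon$.

**Proof.** Theorem 3.1 gives $1\Rightarrow2$. Taking $\varepsilon=1$ gives $2\Rightarrow3$. A nondecreasing function without a plateau is strictly increasing, so Theorem 3.2 gives $3\Rightarrow1$. ∎

## 4. Examples

Let $\Omega=(0,\pi)$, $a=1$, $G(t)=e^{-t}$ and $g=0$, and let $\omega$ be a proper open subinterval of $\Omega$.

**Jumps accumulating at the final time.** The driving function in [1] is a step function with jumps at the points $1-1/k$, $k\ge2$, and the nonlinearity is $M_0\cos\zeta$. The plateaus accumulate at $t_0=1$, so this point is flat and the condition on atoms in Theorem 3.1(i) is empty. With these data, (1.1) is approximately controllable for every $M_0$. The same holds when $h$ is the Cantor function.

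**The same jump times with different weights.** Let
$$
h(t)=\sum_{i\ge1}c_i\,\#\{j\ge1:\ j2^{-i}<t\},\qquad c_i>0,\quad \sum_i2^ic_i<\infty .
$$
This is a strictly increasing pure jump function.

If $c_i=4^{-i}$, then $h(t)-h(s)\ge(t-s)^2/4$. By Theorem 3.2(a), an arbitrarily small bounded potential destroys approximate controllability.

If $c_i=e^{-4^i}$, then $\mu((1-2^{-i},1))\le e^{-4^i}$, so $t_0=1$ is flat whenever $n$ is bounded. Every perturbation satisfying (H1) with bounded $n$ then preserves approximate controllability. By Theorem 3.2, some unbounded potential with small $\int n\,d\mu$ still destroys it.

**A plateau reduced to a point.** Let $h'(t)=\exp(-|t-\frac12|^{-\alpha})$ and let $n$ be bounded. Then $\nu((\frac12,\frac12+r))\le Ce^{-r^{-\alpha}}$. If $\alpha>1$, the point $\frac12$ is flat, and (1.1) is approximately controllable for every such perturbation. If $0<\alpha<1$, Theorem 3.2(b) gives an arbitrarily small bounded potential for which it is not. Thus the factor $|J_k|$ in the definition of a flat point cannot be replaced by $|J_k|^\beta$ for any $\beta<1$.

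## 5. Conclusion

For nonzero kernels of the form (1.2) and a control region that is not dense, approximate controllability is stable under perturbations that are small in $L^1(dh)$ exactly when the support of $dh$ has a gap. During a gap, the observation determines the adjoint state together with its memory variables. Without a gap, a small potential can act on the slowly decaying memory tail and confine an adjoint solution to a ball.

The critical case $\alpha=1$ remains open. So does the extension to general kernels $G(t,s)$, since Step 2 of the proof of Theorem 3.1 uses autonomy and finitely many memory variables.

## References

1. M. Niang, M. P. Ly, A. A. Ndiaye, M. A. Diop, *Controllability of nonautonomous measure driven integrodifferential evolution equations with nonlocal conditions*, arXiv:2602.09212.
2. Y. Cao, J. Sun, *Controllability of measure driven evolution systems with nonlocal conditions*, Appl. Math. Comput. 299 (2017).
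3. V. Barbu, M. Iannelli, *Controllability of the heat equation with memory*, Differential Integral Equations 13 (2000).
4. A. Halanay, L. Pandolfi, *Approximate controllability and lack of controllability to zero of the heat equation with memory*, J. Math. Anal. Appl. 425 (2015).
5. S. Guerrero, O. Yu. Imanuvilov, *Remarks on non controllability of the heat equation with memory*, ESAIM Control Optim. Calc. Var. 19 (2013).
6. F. W. Chaves-Silva, X. Zhang, E. Zuazua, *Controllability of evolution equations with memory*, SIAM J. Control Optim. 55 (2017).
7. G. Wang, Y. Zhang, E. Zuazua, *Flow decomposition for heat equations with memory*, J. Math. Pures Appl. 158 (2022).
8. D. Cardona, S. E. Chorfi, F. Et-tahri, L. Maniar, *Controllability of nonlocal partial differential equations*, arXiv:2610.38933.
9. C. Fabre, J.-P. Puel, E. Zuazua, *Approximate controllability of the semilinear heat equation*, Proc. Roy. Soc. Edinburgh Sect. A 125 (1995).
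10. A. V. Fursikov, O. Yu. Imanuvilov, *Controllability of Evolution Equations*, Seoul National University, 1996.
11. E. Fernández-Cara, S. Guerrero, *Global Carleman inequalities for parabolic systems and applications to controllability*, SIAM J. Control Optim. 45 (2006).
12. M. Wang, C. Zhang, *Observability from measurable sets for heat equations with bounded space-time potentials*, arXiv:2611.16811.
13. H. Koch, D. Tataru, *Carleman estimates and unique continuation for second order parabolic equations with nonsmooth coefficients*, Comm. Partial Differential Equations 34 (2009).
14. L. Hörmander, *The Analysis of Linear Partial Differential Operators II*, Springer, 1983.
15. Z. Liao, Q. Lü, X. Zhang, *Observability of wave equations with time- and space-dependent potentials: a counterexample under GCC and a positive criterion on the disk*, arXiv:2610.25327.
16. S. Agmon, L. Nirenberg, *Properties of solutions of ordinary differential equations in Banach space*, Comm. Pure Appl. Math. 16 (1963).
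17. I. L. Glicksberg, *A further generalization of the Kakutani fixed point theorem, with application to Nash equilibrium points*, Proc. Amer. Math. Soc. 3 (1952).
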